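# The Exact Cost of Beating Message Passing in Inference with Generative Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative priors are often applied to inverse problems through repeated calls to a denoiser, such as a diffusion model. Vector approximate message passing (VAMP) does this efficiently, but in the so-called hard phase it stalls far above the statistically attainable error. This paper determines the cost of doing better. We give a randomized extension of VAMP that reaches any prescribed error in one of $e^{\kappa n}$ independent runs, where $n$ is the dimension and $\kappa$ is an explicit area computed from the state evolution. The result holds for right-rotationally invariant measurements and every measurable denoiser with a given risk curve. No restart method has a smaller worst-case exponent. When the state evolution has a single transition, neither does any other algorithm that accesses the prior through its denoiser. For noiseless compressed sensing this yields the exact query exponent of recovery. In particular, just below the message passing threshold, each missing measurement multiplies the cost by $\sqrt e$.

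## I. Introduction

### A. Inference with Black-Box Generative Priors

We study the estimation of a signal $x\in\mathbb R^n$ from linear measurements
$$Ax+\sigma\xi,\qquad \xi\sim\mathcal N(0,I),\tag{1}$$
where $A$ and $\sigma\ge0$ are known. The signal comes from a generative model of arbitrary architecture, which is available through a *denoiser* $D(r,s)$. The denoiser estimates $x$ from $r=x+g/\sqrt s$ with $g\sim\mathcal N(0,I)$. Diffusion models are trained to perform exactly this task, and plug-and-play solvers use no other information about the prior.

### B. Message Passing and the Hard Phase

Pandit, Sahraee-Ardakan, Rangan, Schniter and Fletcher [1] asked whether inference with deep priors can be both efficient and optimal. For random networks, they proved that a multi-layer version of VAMP [2] follows a scalar *state evolution* (SE). Its error matches the replica prediction of the Bayes error when the SE has a unique fixed point.

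When there are several fixed points, message passing stops at the worst one. The regime in which a better one is statistically attainable is the *hard phase* [3]. Inference there is expected to take time $e^{\kappa n}$ for some $\kappa>0$. What is $\kappa$, and which algorithm attains it? We answer these questions in the minimax sense, over all denoisers with a given risk curve.

### C. Main Contributions

We introduce *water-filling VAMP* (WF-VAMP). It guesses additional measurements in the least observed directions, and uses VAMP to predict each guess from the previous ones. Our results are as follows.

- For every target error $d$, one of $e^{n(\kappa^*(d)+\epsilon)}$ runs of WF-VAMP attains $d$ up to $\epsilon$ (Theorem 1). The exponent $\kappa^*$ is given in (5). The denoiser need not be separable, continuous or Bayes optimal.
- For every risk curve, no method made of separate subexponential runs has a smaller exponent. If the SE fixed point does not jump before the last step to $d$, the same holds for all adaptive algorithms with unlimited computation (Theorem 2). These bounds are unconditional and hold for every matrix with the given spectrum.
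- For noiseless compressed sensing, the successful run can be identified. With a single transition, this gives a closed-form threshold: above it recovery is arbitrarily accurate, and below it no improvement on VAMP can be guaranteed (Theorem 3).
- Near the message passing threshold $\delta_c$, the exponent at measurement ratio $\delta$ is asymptotic to $(\delta_c-\delta)/2$. This is much larger than the barrier of the replica potential.

### D. Prior Work

Message passing with general denoisers was proposed in [4], and its SE was proved for Lipschitz denoisers in [5], [6]. In related models, message passing is optimal among first-order methods [7] and among polynomials of degree $o(n)$ [8]. Under a cryptographic assumption, Gupta et al. [9] show that diffusion posterior sampling from $m$ measurements can require time $2^{\Omega(m)}$. Query lower bounds for unconditional sampling appear in [10], and time–signal tradeoffs for sparse PCA in [11]. These works locate a threshold or the order of an exponent. We are not aware of earlier matching constants in the exponent for the hard phase of (1).

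The closest idea is the Maxwell decoder [12] for erasure codes. It guesses bits when belief propagation stalls, and counts its guesses by an area. Generating side information with a message passing drift comes from algorithmic stochastic localization [13]. Our inner routine is related to long-memory VAMP [14]. The lower bounds use Gaussian superposition codes, whose denoising curves were found in [15], together with guessing subject to distortion [16] and tilted information [17].

## II. Water-Filling Vector Approximate Message Passing

### A. Problem Formulation

Write $\langle a,b\rangle=a^{\mathsf T}b/n$ and $|a|^2=\langle a,a\rangle$. The *error* of an estimate $\hat x$ is $|\hat x-x|^2$. Each occurrence of $g$ denotes a fresh $\mathcal N(0,I)$ vector.

After a singular value decomposition (SVD) of $A$, the data (1) are equivalent to
$$y_i=(Vx)_i+\xi_i/\sqrt{\lambda_i},\qquad i=1,\dots,n,\tag{2}$$
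with $V$ orthogonal and $\lambda_i\in[0,\infty]$. Coordinates with $\lambda_i=0$ are unobserved, and those with $\lambda_i=\infty$ are observed exactly.

An *$(N,Q)$-scheme* consists of $N$ runs that know $(y,V,\lambda)$ and may share randomness. Each run makes at most $Q$ adaptive calls to $D$, does not see the answers given to other runs, and outputs at most $Q$ estimates. Computation is unrestricted. The error of the scheme is that of its best output. An arbitrary algorithm with $Q$ calls is the case $N=1$.

### B. The WF-VAMP Algorithm

Let $\mathrm{VAMP}(y,\lambda)$ denote the variant of VAMP specified in Appendix A.

> **Algorithm 1: one run of WF-VAMP**
>
> *Require:* water levels $0=t_0<\dots<t_T$. Set $y^0=y$.
>
> For $k=0,\dots,T-1$:
> 1. $\hat x_k=\mathrm{VAMP}(y^k,\lambda\vee t_k)$.
> 2. $b_i=\lambda_i\vee t_{k+1}-\lambda_i\vee t_k$, with $b_i=0$ if $\lambda_i=\infty$.
> 3. $z_i=\sqrt{b_i}\,(V\hat x_k)_i+g_i$.
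> 4. $y_i^{k+1}=\big((\lambda_i\vee t_k)y^k_i+\sqrt{b_i}z_i\big)/(\lambda_i\vee t_{k+1})$, or $y_i^{k+1}=y_i^k$ if $b_i=0$.
>
> Return $\mathrm{VAMP}(y^T,\lambda\vee t_T)$.

If line 3 used $x$ in place of $\hat x_k$, then $y^k$ would be a genuine observation (2) with spectrum $\lambda\vee t_k$. A run succeeds when its guesses happen to resemble such observations.

### C. Computational Complexity

After one SVD, a run takes $O(n^2)$ operations and $O(1)$ denoiser calls. The runs can be performed one after another in polynomial memory.

## III. Fixed Points of the State Evolution

The SE depends on a signal power $\tau>0$, a spectrum $\nu$ and a risk curve $\mathcal E$. Here $\nu$ is a probability measure on $[0,\infty]$ with $\nu(\{0\})<1$ and $\nu(\{\infty\})<1$. We require that
$$\Gamma(s):=1/\mathcal E(s)-s\in[1/\tau,\infty]$$
be nondecreasing and left-continuous on $(0,\infty)$. The minimum mean-squared error (MMSE) curve of any prior of power $\tau$ has this property, since its derivative is at most minus its square [18].

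For a water level $\theta\ge0$, put
$$\mathcal L_\theta(\gamma)=\int\frac{\nu(d\lambda)}{\gamma+\lambda\vee\theta},\qquad S_\theta(\gamma)=\frac1{\mathcal L_\theta(\gamma)}-\gamma .\tag{3}$$
The function $S_\theta(\gamma)$ is positive, continuous and nondecreasing in $\theta$. By Cauchy–Schwarz it is also nondecreasing in $\gamma$. The SE of VAMP [1], [2] is
$$\gamma^{0}=1/\tau,\qquad \gamma^{k+1}=\Gamma(S_\theta(\gamma^k)),\tag{4}$$
stopped if it reaches $\infty$. It increases to a limit $\gamma(\theta)$, which is nondecreasing in $\theta$.

The corresponding error is $E(\theta)=\mathcal L_\theta(\gamma(\theta))$, taken as $0$ if $\gamma(\theta)=\infty$. Thus $E(0)$ is the error of ordinary VAMP. If $\gamma(\theta)$ is finite, then $s(\theta)=S_\theta(\gamma(\theta))$ satisfies $\Gamma(s(\theta))=\gamma(\theta)$ and $\mathcal E(s(\theta))=E(\theta)$.

For a target error $d>0$, define
$$\kappa(\theta)=\frac12\int_0^\theta\frac{\nu([0,t))}{\gamma(t)+t}\,dt,\qquad \theta_d=\inf\{\theta:E(\theta)\le d\},\qquad \kappa^*(d)=\kappa(\theta_d).\tag{5}$$

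## IV. Analysis in the Large-System Limit

### A. Large-System Model

*Measurements.* As $n\to\infty$, the empirical law of the deterministic $\lambda_i$ converges weakly on $[0,\infty]$ to $\nu$.

*Signal and denoiser.* The pair $(x,D)$ may be random, and is independent of $(V,\xi)$. The map $D$ need only be measurable. We say that $(x,D)$ *conforms* if $|x|^2\to\tau$ in probability and, for every $s>0$,
$$\mathbb E_g\big|D(x+g/\sqrt s,s)-x\big|^2\le\mathcal E(s)+o_P(1).\tag{6}$$

### B. The Optimal Exponent

**Theorem 1 (Achievability).** *Let $V$ be Haar distributed and let $d,\epsilon>0$. The parameters of WF-VAMP can be chosen, depending only on $(\tau,\nu,\mathcal E,d,\epsilon)$, so that the following holds for every conforming pair. With probability tending to one, at least one of $\lceil e^{n(\kappa^*(d)+\epsilon)}\rceil$ independent runs has error at most $d+\epsilon$.*

*Proof.* See Appendix B.

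**Theorem 2 (Converse).** *Let $d>0$ and $0<\epsilon<\kappa^*(d)$. There are an integer $b$ and a conforming pair $(x,D)$ such that, for every $V$:*

*(a) Every $(N,Q)$-scheme with $NQ^b\le e^{n(\kappa^*(d)-\epsilon)}$ has error above $d$ with probability tending to one.*

*(b) If $\gamma(\cdot)$ is continuous on $[0,\theta_d)$, one may take $b=1$.*

*(c) In case (b), an algorithm that makes $e^{n(\kappa^*(d)-\epsilon)}$ calls and outputs a single estimate has error at least $E(0)-\epsilon$ with probability tending to one.*

*(d) The signal is drawn from a random prior $P$, and $D$ is an accurate diffusion model for $P$. That is, with $r_t=x+g/\sqrt t$ and any $s>0$,*
$$\int_0^s\mathbb E\big|D(r_t,t)-\mathbb E_P[x\mid r_t]\big|^2dt\to0 .$$

*Proof.* See Appendix D.

For every risk curve, $n\kappa^*(d)$ is therefore the number of nats of advice that a decoder with subexponentially many calls needs in order to reach error $d$. The advice is the index of a successful run.

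Part (b) permits a jump at $\theta_d$ itself. It covers the usual first-order transition, in which the VAMP fixed point improves continuously with $\theta$ and then disappears.

### C. Compressed Sensing and Connections to the Replica Potential

Let $\sigma=0$, and let $A$ be an $m\times n$ standard Gaussian matrix with $m/n\to\delta\in(0,1)$. Then $\nu$ has mass $\delta$ at $\infty$ and mass $1-\delta$ at $0$. VAMP succeeds above $\delta_c=\sup_s s\mathcal E(s)$. We consider the range
$$\limsup_{s\to\infty}s\mathcal E(s)<\delta<\delta_c,$$
and set
$$\theta_c=\sup_s\Big(s-\frac{\delta}{\mathcal E(s)}\Big),\qquad \kappa_c=\frac12\int_0^{\theta_c}E(\theta)\,d\theta .$$
Call $\kappa$ *sufficient* if, for each $d>0$, some algorithm with $e^{\kappa n}$ calls returns a single estimate of error at most $d$, with probability tending to one, for every conforming pair. Let $\kappa_{\rm rec}$ be the infimum of the sufficient values.

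**Theorem 3 (Exponent of recovery).**

*(a) For every risk curve, $(\delta_c-\delta)/2\le\kappa_{\rm rec}\le\kappa_c$.*

*(b) Suppose that $\gamma(\cdot)$ is continuous on $[0,\theta_c)$. With $s_0=s(0)$ and $s_c=\lim_{\theta\uparrow\theta_c}s(\theta)$,*
$$\kappa_{\rm rec}=\kappa_c=\frac12\int_{s_0}^{s_c}\mathcal E(s)\,ds-\frac\delta2\log\frac{\mathcal E(s_0)}{\mathcal E(s_c)}.\tag{7}$$
*With a smaller exponent, no error below $E(0)$ can be guaranteed.*

*(c) If $s\mathcal E(s)$ has a unique maximizer, then $\kappa_{\rm rec}=(1+o(1))(\delta_c-\delta)/2$ as $\delta\uparrow\delta_c$.*

*Proof.* See Appendix E.

The hypothesis of (b) holds if $\mathcal E$ is continuous and $s-\delta/\mathcal E(s)$ increases strictly from its first zero to its global maximum. This is automatic for $\delta$ near $\delta_c$ when $s\mathcal E(s)$ is $C^2$ with a unique, nondegenerate maximum.

Up to a constant, the replica potential of this problem is $\Phi(s)=\frac12\int_0^s\mathcal E-\frac\delta2\log s$ [3], [19]. In these terms, (7) reads
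$$\kappa_{\rm rec}=\Phi(s_c)-\Phi(s_0)+\frac\delta2\log\frac{s_c\mathcal E(s_c)}{\delta}.$$
In case (c), $\Phi'=(s\mathcal E-\delta)/(2s)$ is positive only on a shrinking set. The barrier of $\Phi$ is therefore $o(\delta_c-\delta)$, and it underestimates the minimax exponent by an unbounded factor.

## V. Conclusion

The state evolution determines both where message passing stops and how many denoiser calls are needed to go further. The lower bounds are worst-case statements about black-box access. They use priors with exponentially large descriptions, and do not establish hardness for a particular network with known weights. Two questions remain open: the exponent of fully adaptive algorithms across several transitions, and the selection of the successful run from noisy measurements alone.

## Appendix A. VAMP with an Arbitrary Denoiser

Fix $\theta$, and in this appendix write $\lambda_i$ for $\lambda_i\vee\theta$. Limits of random quantities are in probability, and $a\approx b$ means $|a-b|\to0$.

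### A. The routine

A *schedule* is a finite sequence $1/\tau=\gamma_0<\dots<\gamma_K<\infty$ with $\gamma_{k+1}<\Gamma(s_k)$, where $s_k=S_\theta(\gamma_k)$. The map $\Gamma\circ S_\theta$ is nondecreasing and left-continuous. By induction on (4), $\gamma_K$ can therefore be any value in $[1/\tau,\gamma(\theta))$, and $K=0$ is always allowed. Left-continuity also provides $s_k'\in(0,s_k)$ with
$$\mathcal E(s_k')<1/(\gamma_{k+1}+s_k).\tag{8}$$

The routine stores *messages* $o_l\in\mathbb R^n$, each forward or backward, with strengths $\beta_l>0$. To *emit* a message of strength $\beta$ from a vector $f$, set
$$u=\Big(1/\tau+\sum_l\beta_l\Big)^{-1},\qquad u'=(1/u+\beta)^{-1},\qquad \bar x=u\sum_l\sqrt{\beta_l}\,o_l .$$
Let $h$ be the component of $f$ orthogonal to all stored messages, scaled so that $|h|=1$. If this component vanishes, take $h=0$. Draw $\rho$ uniformly from $\{-1,-1+1/n,\dots,1\}$ and store
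$$o=\sqrt\beta\,\bar x+\sqrt{1+\beta u}\,\big(\rho h+\sqrt{1-\rho^2}\,g\big).$$

> **Algorithm 2: $\mathrm{VAMP}(y,\lambda)$**
>
> For $k=0,\dots,K$, with $s_{-1}=0$:
> 1. Let $a=\sum_{\rm forward}\sqrt{\beta_l}o_l$ and $(Vf)_i=((Va)_i+\lambda_iy_i)/(\gamma_k+\lambda_i)$. If $k=K$, return $f$.
> 2. If $s_k>s_{k-1}$, emit from $f$ a backward message of strength $s_k-s_{k-1}$.
> 3. Let $r=s_k^{-1}\sum_{\rm backward}\sqrt{\beta_l}o_l$ and $f=D(r+\sigma_kg,s_k')$, where $\sigma_k^2=1/s'_k-1/s_k$.
> 4. Emit from $f$ a forward message of strength $\gamma_{k+1}-\gamma_k$.

### B. The guided routine

For the analysis, we let two random choices depend on $x$:

- In each emission, $\rho$ is the grid point nearest to $\sqrt{u-u'}/\langle h,x\rangle$, or $0$ if the denominator vanishes.
- In line 3, $g$ is conditioned on $|f-x|^2\le1/(\gamma_{k+1}+s_k)$, provided this event has positive probability.

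**Lemma 1.** *Let $V$ be Haar and let $(x,D)$ conform. Under the guided law, the log-likelihood ratio of the guided choices to the unguided ones is $o_P(n)$. The output satisfies $V(f-x)\approx\zeta$, where $\zeta$ has independent $\mathcal N(0,1/(\gamma_K+\lambda_i))$ entries.*

*Proof.* Put $w_l=o_l-\sqrt{\beta_l}x$. We prove two statements by induction over the messages.

(i) $\langle w_l,x\rangle\to0$ and $\langle w_l,w_{l'}\rangle\to\mathbf 1\{l=l'\}$.

(ii) There are i.i.d. $\mathcal N(0,I)$ vectors $G_l$, independent of $(x,D,Vx,\xi)$, such that $w_l\approx G_l$ for backward messages and $Vw_l\approx G_l$ for forward messages.

*Linear step.* Since $V$ is Haar, $Vx\approx\sqrt\tau G_0$ for a further independent standard Gaussian $G_0$. The forward strengths sum to $\gamma_k-1/\tau$. By (ii), $V(a-\gamma_kx)\approx\sqrt{\gamma_k}G$, with $G$ standard Gaussian and independent of $\xi$. Hence $V(f-x)$ is approximated by the vector with entries $(\sqrt{\gamma_k}G_i+\sqrt{\lambda_i}\xi_i)/(\gamma_k+\lambda_i)$. This gives the claim about the output. It also gives $|f-x|^2\to1/(\gamma_k+s_k)$, which is the value of $u'$ in line 2.

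*Denoising step.* By (ii), $r\approx r^\circ=x+G'/\sqrt{s_k}$, with $G'$ standard Gaussian and independent of $(x,D)$. Condition on $(x,D)$ and let
$$\pi(z)=\mathbb P_g\big(|D(z+\sigma_kg,s_k')-x|^2\le1/(\gamma_{k+1}+s_k)\big).$$
By (6), (8) and Markov's inequality, $\mathbb E\pi(r^\circ)\ge p$ for a constant $p>0$, with probability tending to one. The set $\{\pi\ge p/2\}$ then contains $r^\circ$ with probability at least $p/2$. By Gaussian concentration, its Euclidean distance from $r^\circ$ is $O_P(1)$, so its distance from $r$ is $o_P(\sqrt n)$. Cauchy–Schwarz applied to a Gaussian likelihood ratio gives
$$\pi(z)\ge\pi(z')^2\exp(-\|z-z'\|^2/\sigma_k^2).$$
Thus $\pi(r)\ge e^{-o_P(n)}$. The conditioning contributes $o_P(n)$ to the log-likelihood ratio and ensures $|f-x|^2\le u'$ in line 4.

*Emission.* By (i), $\langle x-\bar x,o_l\rangle\to0$, $|x-\bar x|^2\to u$ and $|\bar x|^2\to\tau-u$. Projecting $f-x$ away from the stored messages gives
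$$u-\langle h,x\rangle^2\le|f-x|^2+o_P(1)\le u'+o_P(1).$$
The guided choice therefore satisfies $\rho\langle h,x\rangle\to\sqrt{u-u'}=u\sqrt{\beta/(1+\beta u)}$. It follows that
$$\langle o,x\rangle\to\sqrt\beta\,\tau,\qquad\langle o,o_l\rangle\to\sqrt{\beta\beta_l}\,\tau,\qquad|o|^2\to\beta\tau+1,$$
which is (i) for the new message. The choice of $\rho$ contributes $\log(2n+1)$ to the log-likelihood ratio.

*Rotation.* Lines 1–2 can be executed on rotated vectors, using only $y$, $Vx$ and the $Vo_l$. Lines 3–4 use only $D$, $x$ and the $o_l$. Thus $V$ enters only through $Vx$ and one product with $V$ or $V^{\mathsf T}$ per message. Given the history, $V$ is uniform among the orthogonal matrices that agree with the products already computed [2], [20].

By (i), the new $w$ has a negligible projection on the span of $x$ and the earlier messages, and $|w|\to1$. In the receiving coordinates, its remaining component has a uniform direction in a subspace of bounded codimension. This direction can be realized by projecting a standard Gaussian vector that is independent of the history. This proves (ii). ∎

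## Appendix B. Proof of Theorem 1

Choose $\theta>\theta_d$ with $\kappa(\theta)\le\kappa^*(d)+\epsilon/4$. Take levels $t_k$ of mesh at most $\eta$, with $t_T=\theta$. At level $t_k$, use a schedule whose final value $\bar\gamma_k$ satisfies $1/\bar\gamma_k\le1/\gamma(t_k)+\eta$.

Define a *guided run* by guiding each call to VAMP and using $x$ in place of $\hat x_k$ in line 3 of Algorithm 1. Each $y^k$ is then a genuine observation, so Lemma 1 applies to each call separately. The final error is at most $E(\theta)+\eta+o_P(1)$, and $E(\theta)\le d$.

At stage $k$, line 3 contributes
$$\tfrac12\sum_ib_i\,(V(x-\hat x_k))_i^2+\sum_i\sqrt{b_i}\,(V(x-\hat x_k))_i\,g_i$$
to the log-likelihood ratio. The second sum is $O_P(\sqrt n)$. Since $b_i=\int_{t_k}^{t_{k+1}}\mathbf 1\{\lambda_i<t\}dt$, Lemma 1 bounds the first term by
$$\frac n2\int_{t_k}^{t_{k+1}}\frac{\nu([0,t))}{\bar\gamma_k+t_k}\,dt+o_P(n).$$
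The function $1/(\gamma(t)+t)$ is monotone and bounded by $\tau$. For small $\eta$, the total log-likelihood ratio is therefore at most $n(\kappa^*(d)+\epsilon/2)$ with probability tending to one.

Let $\mathcal S$ be the event that this bound holds and the error is at most $d+\epsilon$. With probability tending to one over the instance $(x,D,V,\xi)$, the conditional guided probability of $\mathcal S$ is at least $1/2$. On such instances an unguided run succeeds with probability at least $\frac12e^{-n(\kappa^*(d)+\epsilon/2)}$. All runs then fail with probability at most $\exp(-\frac12e^{n\epsilon/2})$. ∎

## Appendix C. Tree Priors

### A. Construction

A *ladder* is a coordinatewise nondecreasing sequence $(\theta_j,s_j,\gamma_j)$, $0\le j\le J$, with $\gamma_j=\Gamma(s_j)<\infty$ and $s_j=S_{\theta_j}(\gamma_j)$. Put $v_j=1/\gamma_j$, $v_{J+1}=0$, $\Delta_j=v_j-v_{j+1}$, and
$$R_j=\frac12\log\frac{1+s_jv_j}{1+s_jv_{j+1}},\qquad c_j=H_{\theta_j}(v_j)-H_{\theta_j}(v_{j+1}),$$
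where
$$H_\theta(v)=\frac12\int_{\lambda<\theta}\log\frac{1+\theta v}{1+\lambda v}\,\nu(d\lambda)=\frac12\int_0^\theta\frac{v\,\nu([0,t))}{1+tv}\,dt .$$
For $v>v'$, the difference $H_\theta(v)-H_\theta(v')$ is nondecreasing in $\theta$. We delete any index with $\Delta_j=0$, which does not change $\sum_jc_j$.

Build a tree whose root is a fixed vector $\mu_0$ with $|\mu_0|^2=\tau-v_0$. Each node at depth $j\le J$ has $M_j=\lceil e^{nR_j-\sqrt n}\rceil$ children, obtained by adding independent $\mathcal N(0,\Delta_jI)$ increments. The prior $P$ is uniform on the leaves. Let $\mu_0,\dots,\mu_{J+1}=x$ be the path to the sampled leaf, and let $u_j=\mu_{j+1}-\mu_j$.

A child with increment $u$ of a depth-$j$ node $\mu$ *passes for $r$* if $r\ne\mu$ and
$$\sin\angle(u,r-\mu)\le e^{-R_j}.$$
On input $(r,s)$, the denoiser starts at the root. While it is at a depth $j\le J$ with $s_j<s$, it moves to the first passing child, and it stops if there is none. If it ends at a node $\mu$ of depth $j$, it returns $\mu+\frac{sv_j}{1+sv_j}(r-\mu)$.

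**Lemma 2.** *The pair $(x,D)$ conforms. If exactly $j$ of the $s_k$ lie below $s$, the denoising error converges in $L^1$ to $\tilde{\mathcal E}(s)=v_j/(1+sv_j)$.*

*Proof.* For $k<j$, the squared sine for the true child tends to $(1+sv_{k+1})/(1+sv_k)<e^{-2R_k}$. Any other child has a uniform direction independent of $r-\mu_k$, and passes with probability at most $e^{-(n-1)R_k}$. So the descent ends at $\mu_j$ with probability tending to one, which gives the limit in probability.

Also, $|D-x|\le2\max_\mu|\mu|+\sqrt\tau|g|$. The right side has bounded fourth moment because there are $e^{O(n)}$ Gaussian nodes, so the convergence holds in $L^1$. Finally, $|x|^2\to\tau$, and $\tilde{\mathcal E}\le\mathcal E$ because $\Gamma(s)\le\gamma_j$ for $s\le s_j$. ∎

### B. Likelihoods

Let $\mathcal T$ be the tree truncated at depth $J$. Consider observations $y'$ of the form (2) with limiting spectrum $\nu'$. Let $q_j$ be their conditional density given $\mu_j$, and let $q_{\mathcal T}$ be their conditional density given $\mathcal T$. Both are evaluated at $y'$. For $k<J$, put
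$$C_k(\nu')=\frac12\int\log\frac{1+\lambda v_k}{1+\lambda v_{k+1}}\,\nu'(d\lambda).$$

**Lemma 3.** *For $j\le J$ we have $n^{-1}\log(q_j/q_0)\to\sum_{k<j}C_k(\nu')$, and*
$$-o_P(1)\le\frac1n\log\frac{q_{\mathcal T}}{q_0}\le\max_{0\le j\le J}\sum_{k<j}\big(C_k(\nu')-R_k\big)+o_P(1).$$
*If all $\lambda_i$ equal one finite value, the same holds for the full tree, with $J+1$ in place of $J$.*

*Proof.* Given $\mu_j$, we have $x\sim\mathcal N(\mu_j,v_jI)$, so the first claim is the law of large numbers. The lower bound follows from $\mathbb E[q_0/q_{\mathcal T}]\le1$. For the upper bound, group the nodes at the final depth by their last ancestor on the true path. This gives
$$\mathbb E[q_{\mathcal T}\mid\text{true path},y']\le\sum_j\frac{q_j}{M_0\cdots M_{j-1}},$$
and Markov's inequality applies. ∎

Let $\nu_\theta$ be the law of $\lambda\vee\theta$. For $k<J$ we have $C_k(\nu_{\theta_k})=C_k(\nu)+c_k$, and
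$$0\le C_k(\nu_{\theta_k})-R_k\le\gamma_J^2\Delta_k^2.\tag{9}$$
To see this, write the difference as the integral over $[v_{k+1},v_k]$ of
$$\frac12\int\frac{\nu_{\theta_k}(d\lambda)}{v+1/\lambda}-\frac{1}{2(v+1/s_k)}=\frac1{2v^2}\Big(\frac1{1/v+s_k}-\frac1{1/v+S_{\theta_k}(1/v)}\Big).$$
The right side is nonnegative and vanishes at $v_k$. The left side is $\gamma_J^2$-Lipschitz.

### C. Guessing a Gaussian vector

**Lemma 4.** *Fix $j<k\le J+1$ and $\theta\ge0$, and let*
$$\Sigma(\lambda)=(v_j-v_k)\frac{1+\lambda v_k}{1+\lambda v_j},\qquad \bar d=\Sigma(S_\theta(\gamma_j)).$$
*There is an event $\Omega$ of probability tending to one, determined by $(y,\mu_j,\mu_k)$, with the following property. For any $\eta_n\to0$, uniformly in $z$,*
$$\mathbb P\big(\Omega,\ |\mu_k-z|^2\le\bar d+\eta_n\mid y,\mu_j\big)\le\exp\big(-n[H_\theta(v_j)-H_\theta(v_k)]+o(n)\big).$$

*Proof.* Given $(y,\mu_j)$, the vector $X=V\mu_k$ has independent Gaussian entries with some means $m_i$ and variances $\Sigma_i=\Sigma(\lambda_i)$. Let $w=\Sigma(\theta)$ and define the tilted informations [17]
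$$\jmath_i=\frac12\log^+\frac{\Sigma_i}w+\frac{(X_i-m_i)^2}{2(\Sigma_i\vee w)},\qquad W_i=\exp\Big(\jmath_i-\frac{(X_i-(Vz)_i)^2}{2w}\Big).$$
If $\Sigma_i>w$, then $W_i$ times the density of $X_i$ is the $\mathcal N((Vz)_i,w)$ density. If $\Sigma_i\le w$, then
$$\mathbb EW_i=\exp\big(((Vz)_i-m_i)^2(\Sigma_i-w)/(2w^2)\big)\le1 .$$
Hence $\mathbb E\prod_iW_i\le1$.

The function $\Sigma$ is decreasing in $\lambda$ and affine in $1/(\gamma_j+\lambda)$. By (3), $\int(\Sigma\wedge w)\,d\nu=\bar d$. Therefore
$$\frac1n\sum_i\jmath_i\to H_\theta(v_j)-H_\theta(v_k)+\frac{\bar d}{2w}.$$
Let $\Omega$ be the event that this holds to within a slowly vanishing tolerance, and apply Markov's inequality to $\prod_iW_i$. ∎

For $k=j+1$ and $\theta=\theta_j$, we have $\bar d=\Delta_je^{-2R_j}$. Suppose that $|u_j|^2\le\Delta_j+n^{-1/4}$ and the true child passes for $r$. Discretizing the line through $\mu_j$ and $r$ shows that
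$$|\mu_{j+1}-z|^2\le\bar d+o(1)\ \text{ for one of $O(n)$ points $z$ determined by $(\mu_j,r)$.}\tag{10}$$

## Appendix D. Proof of Theorem 2

Choose $\bar\theta<\theta_d$ with $\kappa(\bar\theta)\ge\kappa^*(d)-\epsilon/4$. Then $E(\bar\theta)>d$, so $\gamma(\bar\theta)$ is finite. Use the ladder $(\theta_j,s(\theta_j),\gamma(\theta_j))$ on a fine grid $0=\theta_0<\dots<\theta_J=\bar\theta$. Summation by parts, before any deletion of indices, gives
$$\sum_{j=0}^Jc_j=\sum_{j=1}^J\frac12\int_{\theta_{j-1}}^{\theta_j}\frac{\nu([0,t))}{\gamma(\theta_j)+t}\,dt\ \ge\ \kappa^*(d)-\epsilon/2\tag{11}$$
for a sufficiently fine grid. The pair conforms by Lemma 2, and $\mathcal E(s_J)>d$.

Below, probabilities are restricted to finitely many *typical* events. These are the events of Lemma 4, the bounds on $|u_j|^2$ used in (10), and the conclusions of Lemma 3. They do not depend on the scheme, and their probabilities tend to one.

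### A. Proof of part (a)

We prove that, for any ladder, the probability of error at most $\mathcal E(s_J)$ is bounded by
$$NQ^{J+1}\exp\Big(-n\sum_jc_j+o(n)\Big)+o(1).\tag{12}$$
Part (a) then follows from (11), with $b=J+1$.

Fix a run. Let $\mathcal G_j$ be generated by $y$, the randomness of the scheme, the label of the true leaf, all increments off the true path, and $\mu_0,\dots,\mu_j$. Given $\mathcal G_j$, the rest of the true path has the same law as it has given $(y,\mu_j)$.

Let $D_j$ be the denoiser modified never to accept the true child of $\mu_j$. The run executed with $D_j$ is $\mathcal G_j$-measurable. Define two events for this modified run:

- $B_j$: the true child of $\mu_j$ passes for one of its queries.
- $F_j$: one of its outputs has error at most $\mathcal E(s_J)$.

By (10) and Lemma 4, the intersection of $B_j$ with its typical events has conditional probability at most $Qe^{-nc_j+o(n)}$ given $\mathcal G_j$. This intersection belongs to $\mathcal G_{j+1}$.

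For $F_j$, apply Lemma 4 with $k=J+1$ and $\theta=\theta_J$. Here $\bar d=\mathcal L_{\theta_J}(\gamma_j)\ge\mathcal E(s_J)$, and $H_{\theta_J}(v_j)\ge\sum_{k\ge j}c_k$. So the typical part of $F_j$ has conditional probability at most $Q\exp(-n\sum_{k\ge j}c_k+o(n))$.

Unless $B_j$ occurs, the real run coincides with the run using $D_j$. Success therefore implies either $B_0\cap\dots\cap B_J$, or $B_0\cap\dots\cap B_{j-1}\cap F_j$ for some $j$. Successive conditioning and a union bound over $j$ and the runs give (12).

### B. Proof of part (b)

We may merge the runs into one, with at most $NQ$ calls and $NQ$ outputs. By continuity, $\max_{k<J}\Delta_k\to0$ as the grid is refined. Put $L=\sum_{k<J}(R_k-C_k(\nu))$. By (9) and (11), we may assume that
$$L+c_J\ge\kappa^*(d)-3\epsilon/4.\tag{13}$$

*Posterior mass of a ball.* Let $a$ be the true node at depth $J$, and let $I=\{i:\lambda_i<\theta_J\}$. Let $y'$ consist of $y$ and further observations of the coordinates in $I$ that raise their signal-to-noise ratio to $\theta_J$. Write $\pi$ and $\pi'$ for the posteriors of the node given $(\mathcal T,y)$ and $(\mathcal T,y')$.

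At $a$, each posterior has the form $q_J/(M_0\cdots M_{J-1}q_{\mathcal T})$. By (9), $C_k(\nu_{\theta_J})\ge R_k$ for all $k<J$. Lemma 3 thus gives, on typical events,
$$\pi(a)\le e^{-nL+o(n)},\qquad\pi'(a)\ge e^{-o(n)}.\tag{14}$$

Take $X=Vx$ and $W_i$ from the proof of Lemma 4, with $j=J$, $k=J+1$ and $\theta=\theta_J$. Then $\Sigma_i>w$ exactly for $i\in I$. For each depth-$J$ node $a'$, let $\phi_{a'}(X_I)$ be the average of $\pi'(a')$ over the additional observation noise. These functions sum to one. Integrating first over the coordinates outside $I$ gives
$$\mathbb E\Big[\frac{\pi'(a)}{\pi(a)}\prod_iW_i\ \Big|\ \mathcal T,y\Big]\le\sum_{a'}\int\phi_{a'}\,d\mathcal N((Vz)_I,w\,\mathrm{Id})=1 .$$
By (14) and Markov's inequality, uniformly in $z$,
$$\mathbb P\big(\text{typical},\ |x-z|^2\le\mathcal E(s_J)+o(1)\mid\mathcal T,y\big)\le e^{-n(L+c_J)+o(n)}.\tag{15}$$

*Removing the signal from the denoiser.* Generate the instance in the following equivalent way. Draw a full tree, with denoiser $D^0$. Choose $a$ and a child index $i$ uniformly. Replace the increment of that child by a fresh one, and let $x$ be the resulting leaf.

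The execution with $D^0$ is determined by the original tree, $y$ and the randomness of the scheme. Given these, $(a,x)$ has its posterior law given $(\mathcal T,y)$, and $i$ is independent and uniform.

The denoisers $D$ and $D^0$ can differ on a query only if its descent reaches $a$ and one of the following happens.

- The fresh child passes. The node reached is determined by the query and $\mathcal T$, so (10) and (15) bound the probability by $e^{-n(L+c_J)+o(n)}$.
- The first passing child in the original tree has index $i$. By (14), this has probability at most $e^{-n(L+R_J)+o(n)}$.

We have $c_J\le R_J$, because $\Sigma\le v_J$ and $w\ge\bar d=v_Je^{-2R_J}$. Take a union bound over the queries, and apply (15) to the outputs. By (13), with probability tending to one, the two executions coincide and all outputs have error above $\mathcal E(s_J)>d$.

### C. Proof of part (c)

By the preceding argument, it suffices to consider the output $\hat x$ of the execution with $D^0$. Let $Z=\sqrt t\,x+g$ for a small $t>0$. The pair $(y,Z)$ is equivalent to an observation with spectrum $\nu^t$, the law of $\lambda+t$. Put
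$$L_t=\max_{j\le J}\sum_{k<j}\big(C_k(\nu^t)-R_k\big).$$

With probability tending to one, the $\mathcal N(\sqrt t\hat x,I)$ density at $Z$ is at most $e^{o(n)}$ times the true conditional density $q_{\mathcal T}(y,Z)/q_{\mathcal T}(y)$. This follows from Markov's inequality. By Lemma 3, the latter density is at most $e^{nL_t+o(n)}q_0(y,Z)/q_0(y)$. Taking logarithms gives, on the event $|\hat x-x|^2\le E(0)$,
$$t|\hat x-x|^2\ge\int\log\Big(1+\frac t{\gamma(0)+\lambda}\Big)\nu(d\lambda)-2L_t-o_P(1)\ge tE(0)-\frac{t^2\tau^2}2-2L_t-o_P(1).\tag{16}$$

It remains to make $L_t/t$ small. Differentiating the integrand of $C_k$ in $\lambda$ gives
$$C_k(\nu^t)\le C_k(\nu)+\frac{t\Delta_k}2,\qquad c_k\ge\frac{\psi(\theta_k)\Delta_k}2,\qquad\text{where }\ \psi(\theta)=\frac{\int(\theta-\lambda)_+\,\nu(d\lambda)}{(1+\bar\theta\tau)^2}.$$
Let $\theta^t=\inf\{\theta:\psi(\theta)\ge t\}$. Only indices with $\theta_k<\theta^t$ can have $t\Delta_k/2>c_k$. Hence (9) yields
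$$\frac{2L_t}t\le\frac1{\gamma(0)}-\frac1{\gamma(\theta^t)}+\Big(1+\frac{2\tau\gamma_J^2}t\Big)\max_{k<J}\Delta_k .$$

As $t\to0$, $\theta^t$ tends to $\lambda_{\min}=\min\operatorname{supp}\nu$. We have $\gamma(\lambda_{\min})=\gamma(0)$, and $\lambda_{\min}<\bar\theta$ because $\kappa(\bar\theta)>0$. By continuity of $\gamma$, we can choose first $t$ and then the grid so that $t\tau^2/2+2L_t/t<\epsilon$. Part (c) now follows from (16).

### D. Proof of part (d)

Apply Lemma 3 to the full tree, with all $\lambda_i=s$. Then $C_k>R_k$ exactly when $s>s_k$. The information density $\imath=\log(q_{J+1}/q_{\mathcal T})$ therefore satisfies
$$\frac{\imath}n\ge\sum_{k\le J}\min(C_k,R_k)-o_P(1)=\frac12\int_0^s\tilde{\mathcal E}(t)\,dt-o_P(1).$$
Since $\mathbb Ee^{-\imath}\le1$, the same asymptotic lower bound holds for $\mathbb E\imath/n$.

By the I-MMSE identity [21], $\mathbb E\imath/n$ is half the integral over $[0,s]$ of the expected MMSE of $P$. By Lemma 2 and dominated convergence, the integrated risk of $D$ tends to $\int_0^s\tilde{\mathcal E}$. The integrated excess risk thus tends to zero. By orthogonality of conditional expectation, it equals the integral in (d). ∎

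## Appendix E. Proof of Theorem 3

Here $S_\theta(\gamma)=(\delta\gamma+\theta)/(1-\delta)$, so $S_\theta(\Gamma(s))\le s$ is equivalent to
$$(s-\theta)\,\mathcal E(s)\ge\delta.\tag{17}$$
By monotonicity of (4), $s(\theta)$ is the smallest solution of (17), and $E(\theta)=0$ if there is none. All solutions are bounded by a constant $s_{\max}$, even if $\delta$ is decreased slightly. Thus $E\ge\delta/s_{\max}$ on $[0,\theta_c)$, and $E=0$ beyond $\theta_c$. The integrand in (5) equals $E(t)$, so $\kappa^*(d)=\kappa_c$ for all small $d$.

*Upper bound in (a).* Hold out $m'=\lfloor\eta n\rfloor$ rows, and let $C=2s_{\max}/\delta$. For small $\eta$, a solution of (17) at $(\delta-\eta,\theta)$ is also a solution at $(\delta,\theta-C\eta)$. Hence $E_{\delta-\eta}(\theta)\le E_\delta(\theta-C\eta)$ for $\theta\ge C\eta$. Holding out these rows therefore increases $\kappa_c$ by at most $C\eta\tau/2$.

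Apply Theorem 1 to the remaining rows. It gives $e^{n(\kappa_c+O(\eta))}$ candidates, the best of which has error below any prescribed constant. Return the candidate with the smallest residual on the held-out matrix $A'$.

For each candidate, $\|A'(\hat x-x)\|^2/\|\hat x-x\|^2$ is $\chi^2_{m'}$, and $\mathbb P(\chi^2_{m'}\le\alpha m')\le(e\alpha)^{m'/2}$. Choose $\alpha>0$ small, depending only on $\eta$ and the exponent of the list. With probability tending to one, every ratio exceeds $\alpha m'$ and the ratio of the best candidate is below $2m'$. The returned error is then at most $2/\alpha$ times the best error, so it too can be made arbitrarily small. Let $\eta\to0$.

*Lower bound in (a).* The function $s\mathcal E(s)$ is upper semicontinuous and attains its maximum $\delta_c<1$ at some $s^*$. Use the ladder consisting of the single triple $(s^*-\delta/\mathcal E(s^*),\,s^*,\,\Gamma(s^*))$. Its cost is
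$$c_0=\frac{1-\delta}2\log\frac{1-\delta}{1-\delta_c}\ \ge\ \frac{\delta_c-\delta}2 .$$
Lemma 2 and (12) with $J=0$ give the claim.

*Part (b).* Theorem 2(b)–(c), with $d$ small, gives $\kappa_{\rm rec}\ge\kappa_c$ and the last assertion. On $[0,\theta_c)$, the functions $s(\theta)$ and $E(\theta)$ are continuous and monotone, and $\theta=s(\theta)-\delta/E(\theta)$. Substituting this in the Stieltjes integral $\frac12\int E\,d\theta$ gives (7).

*Part (c).* The set $U_\delta=\{s:s\mathcal E(s)\ge\delta\}$ shrinks to $\{s^*\}$ as $\delta\uparrow\delta_c$. On this set $\delta/s\le\mathcal E(s)\le\delta_c/s$. Consequently,
$$\kappa_c\le\frac{\theta_cE(0)}2\le\frac{\delta_c-\delta}2\cdot\frac{\sup_{U_\delta}\mathcal E}{\inf_{U_\delta}\mathcal E}=(1+o(1))\frac{\delta_c-\delta}2 ,$$
which matches the lower bound in (a). ∎
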